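# Approximate Square Roots of Probabilistic Automata: Quasi-Polynomial and Subexponential Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic weighted automaton (QWA) models a distribution $p$ on strings as the square of a rational series, and its spectral estimator aims at the series $\sqrt p$. We bound the number of states needed to approximate $\sqrt p$ in $\ell_2$ when $p$ has hidden states. Suppose that the alphabet size, the mean length and the inverse error are polynomial in $r$. For every mixture of $r$ Markov chains of bounded order, $\exp(O(\log^7 r))$ states suffice, with no mixing or separation assumption. Some mixtures of $r$ product distributions require $\exp(\Omega(\log^2 r))$ states, so the worst-case cost for this class is quasi-polynomial. For every probabilistic automaton with $r$ states, $\exp(O(r^{1/3}\log^{7/3} r))$ states suffice. The upper bounds give QWAs close to $p$ in total variation, although exact representation of a mixture can require exponential size. The lower bounds concern the nonnegative root only. For general probabilistic automata, a gap remains between the two bounds.

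**Keywords:** grammatical inference, weighted automata, Born machines, low-rank approximation.

## 1. Introduction

A weighted automaton (WA) estimated from a sample may give negative values to some strings. Bailly (2011) avoids this by squaring. His algorithm applies the spectral method to the square root of the empirical distribution, then normalizes the square of the resulting series. It is consistent when the square root $\sqrt p$ of the target is rational.

The usual targets are hidden Markov models (HMMs), or equivalently probabilistic automata (PAs), and they need not satisfy this hypothesis. Bailly's own experiments use a mixture of two one-state PAs which no QWA computes. Whether the method can replace HMM estimation therefore depends on an approximation question: how many states does a WA need in order to be close to $\sqrt p$?

Earlier comparisons mostly concern exact representation. QWAs correspond to the Born machines of the tensor network literature (Srinivasan et al., 2020). Glasser et al. (2019) separate real Born machines from HMMs. Loconte et al. (2025) exhibit a mixture of $O(n)$ product distributions on $n$ bits whose real square roots all need size $2^{\Omega(\sqrt n)}$, and Wang and Van den Broeck (2025) obtain a similar separation independently. In quantum modeling, $\sqrt p$ is called the q-sample of $p$. It has an explicit automaton when the HMM is deterministic, and Sundar and Elliott (2026) reduce to this case by enlarging the alphabet. On the original alphabet, rounding the posterior law of the $r$ hidden states gives an approximation of size exponential in $r$.

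Our main result is that the exponential separation for mixtures disappears when an inverse polynomial error is allowed. The square root of any mixture of Markov chains of bounded order has an approximation of quasi-polynomial size. The chains may be inhomogeneous, may have zero transitions, and may overlap arbitrarily. We also show that quasi-polynomial size is necessary. For arbitrary PAs, we lower the exponent from $r$ to $r^{1/3}$, up to logarithmic factors. We do not determine the true order for arbitrary PAs, but we relate it in both directions to a question about unions of combinatorial rectangles.

The main proof approximates the square root of the posterior probability of each component by a polynomial of polylogarithmic degree. The closest earlier idea we know is that of Gatmiry et al. (2024), who approximate the score of a Gaussian mixture by piecewise polynomials. In a discrete mixture, one letter can rule out a component, so smoothness is not enough. We combine an analytic expansion with the Fourier concentration of CNF formulas. The bound for general PAs adapts a pruning argument of Babai et al. (1986) and Diakonikolas et al. (2025).

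Section 2 collects the tools, and Section 3 states the results. Section 4 proves the degree bound, which Section 5 applies to mixtures. Section 6 treats general PAs, and Section 7 proves the lower bounds. Section 8 describes what remains open.

## 2. Preliminaries

### 2.1. Tools

Let $\Sigma$ be a finite alphabet. A WA with $d$ states consists of vectors $I,T\in\mathbb R^d$ and real $d\times d$ matrices $(M_x)_{x\in\Sigma}$. It computes the series
$$f(x_1\dots x_n)=I^\top M_{x_1}\cdots M_{x_n}T.$$
Every matrix of the form $(f(uv))_{u,v}$ then has rank at most $d$. A PA is a WA whose weights are initial, transition and stopping probabilities.

We write $\|f\|^2=\sum_w f(w)^2$. If $0<\|f\|<\infty$, the QWA associated with $f$ defines the distribution $p_f=f^2/\|f\|^2$. The total variation distance is $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. The mean length of $p$ is $\bar n=\sum_w|w|\,p(w)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

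**Definition 1** *For a distribution $p$ on $\Sigma^*$, let $d_\epsilon(p)$ be the least number of states of a WA computing a series $f$ with $\|f-\sqrt p\|\le\epsilon$.*

**Lemma 2** *If $\|f-\sqrt p\|\le\epsilon<1$, then $\mathrm{TV}(p_f,p)\le\epsilon$. If $f\ge0$ and $0<\|f\|<\infty$, then $\mathrm{TV}(p_f,p)\ge1-\langle f,\sqrt p\rangle/\|f\|$.*

**Proof** Let $u=f/\|f\|$ and $v=\sqrt p$. By the Cauchy–Schwarz inequality,
$$\mathrm{TV}(u^2,v^2)\le\tfrac12\|u-v\|\,\|u+v\|=\sqrt{1-\langle u,v\rangle^2}.$$
The right side is the distance from $v$ to the line spanned by $f$, which is at most $\epsilon$. If $u\ge0$, then $\langle u,v\rangle\ge\sum_w\min(u^2,v^2)=1-\mathrm{TV}(u^2,v^2)$. ■

We will use the identity
$$\sqrt t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-st})\,s^{-3/2}\,ds\qquad(t\ge0).\tag{1}$$

### 2.2. From matrices to automata

A WA is *layered*, with length $n$ and width $R$, if its states form layers $0,\dots,n$ of size at most $R$ and every transition goes from one layer to the next. Its initial weights lie on layer $0$ and its terminal weights on layer $n$.

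**Lemma 3** (Oseledets, 2011, Theorem 2.2) *Let $f:\Sigma^n\to\mathbb R$ and $R\ge1$. Suppose that, for $1\le i<n$, the matrix $(f(uv))_{u\in\Sigma^i,v\in\Sigma^{n-i}}$ is within Frobenius distance $\epsilon_i$ of a matrix of rank at most $R$. Then $f$ is within $(\sum_i\epsilon_i^2)^{1/2}$ of a series computed by a layered WA of width $R$.*

### 2.3. Degree of a function of independent variables

Let $\omega_1,\dots,\omega_N$ be independent variables with finite ranges. Norms of their functions are taken in $L^2$ of their law. Every function has an orthogonal Efron–Stein decomposition $f=\sum_Sf_S$, where $f_S$ depends only on the variables indexed by $S$ and has mean zero in each of them. Put
$$\operatorname{tail}_D(f)=\Big(\sum_{|S|>D}\|f_S\|_2^2\Big)^{1/2}.$$
This is the distance from $f$ to the functions of *degree at most $D$*, that is, the sums of functions of at most $D$ variables. It is a seminorm bounded by $\|f\|_2$.

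A *product function* is a function $\prod_i\varphi_i(\omega_i)$ with all $\varphi_i\ge0$. The cube $\{\pm1\}^N$ always carries the uniform law.

**Lemma 4** *Partition the variables into $m$ groups. Let $f^{(a)}$ be the function of group $a$ obtained by fixing all other variables at random. Then*
$$\operatorname{tail}_{mD}(f)^2\le\sum_{a=1}^m\mathbb E\operatorname{tail}_D(f^{(a)})^2.$$

**Proof** Term $a$ equals the sum of $\|f_S\|_2^2$ over the sets $S$ with more than $D$ elements in group $a$. Every set of size greater than $mD$ is counted at least once. ■

The next lemma uses the two-point restriction of Blais et al. (2010).

**Lemma 5** *Let $\omega^{+1},\omega^{-1}$ be independent copies of $\omega$, and define $f^\flat(b)=f(\omega_1^{b_1},\dots,\omega_N^{b_N})$ on the cube. For every integer $D\ge0$,*
$$\operatorname{tail}_{2D}(f)^2\le2\,\mathbb E\operatorname{tail}_D(f^\flat)^2.$$

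**Proof** Let $b,b'$ be uniform points of the cube which agree in each coordinate independently with probability $(1+\rho)/2$. Computing $\mathbb E f^\flat(b)f^\flat(b')$ in both decompositions gives
$$\sum_S\rho^{|S|}\,\mathbb E\|(f^\flat)_S\|_2^2=\sum_S\Big(\frac{1+\rho}2\Big)^{|S|}\|f_S\|_2^2.$$
Comparing coefficients of $\rho$, we get
$$\mathbb E\operatorname{tail}_D(f^\flat)^2=\sum_S\Pr[\mathrm{Bin}(|S|,\tfrac12)>D]\,\|f_S\|_2^2.$$
This probability is at least $1/2$ when $|S|>2D$. ■

We also need a consequence of Håstad's switching lemma, which goes back to Linial et al. (1993) and Mansour (1995); see O'Donnell (2014, Section 4.4). For $0<\delta\le1/2$, the indicator of any CNF formula of width $K$ on the cube satisfies $\operatorname{tail}_D\le\delta$ with $D=O(K\ln(1/\delta))$.

**Lemma 6** *Let $B_1,\dots,B_r$ be nonnegative functions on the cube, each depending on at most $K$ coordinates. For $0<\delta\le1/2$, one has $\operatorname{tail}_D(e^{-\sum_jB_j})\le\delta$ with $D=O(K\ln(1/\delta))$.*

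**Proof** Let $\tau_1,\dots,\tau_r$ be independent exponential variables of mean $1$. The function equals $\mathbb E_\tau\prod_j\mathbf 1[B_j\le\tau_j]$. For fixed $\tau$, this product is a CNF formula of width at most $K$. The seminorm $\operatorname{tail}_D$ is convex, so the bound passes to the average. ■

## 3. Approximate Expressiveness of QWAs

**Definition 7** *A* chain of order $h\ge1$ *is a distribution on $\Sigma^*$ generated from left to right, in which the law of the next symbol (a letter or a stop) depends only on the position and on the last $h$ letters.*

This class contains the $(h+1)$-gram models and all product distributions on $\Sigma^n$. In the statements below, $0<\epsilon\le1/2$.

**Theorem 8** *Let $p$ be a mixture of $r$ chains of order $h$, with finite mean length $\bar n$. Then*
$$\ln d_\epsilon(p)=O\Big(h\,\ln^7\frac{r|\Sigma|(\bar n+2)}{\epsilon}\Big).$$

**Theorem 9** *Let $p$ be a distribution with finite mean length $\bar n$, computed by a PA with $r$ states over any finite alphabet. Then*
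$$\ln d_\epsilon(p)=O\Big(r^{1/3}\ln^{7/3}\frac{r(\bar n+2)}{\epsilon}\Big).$$

By Lemma 2, each theorem provides a QWA within total variation distance $\epsilon$ of $p$. Neither bound can be replaced by a polynomial.

**Theorem 10** *There is a constant $c>0$ such that the following hold for infinitely many $r$, with $\Sigma=\{0,1\}$.*

1. *Some mixture $p$ of at most $r$ product distributions, on strings of length $O(\ln^2r)$, satisfies $d_{1/r}(p)\ge r^{c\ln r}$.*
2. *Some PA with at most $r$ states computes a distribution $p$, on strings of length at most $r$, with the following property. If $f$ is computed by a WA with at most $r^{c\ln r}$ states and $0<\|f\|<\infty$, then $|\langle f,\sqrt p\rangle|\le r^{-c}\|f\|$. If also $f\ge0$, then $\mathrm{TV}(p_f,p)\ge1-r^{-c}$.*

Thus there are PAs for which every estimate of $\sqrt p$ of polynomial size is almost orthogonal to it, whatever the sample size.

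## 4. Sums of Product Functions

### 4.1. The cube

**Proposition 11** *Let $L_1,\dots,L_r$ be product functions on $\{\pm1\}^N$ with $\sum_j\mathbb EL_j\le M$, where $M\ge1$. Let $0<\delta\le1/2$ and $\Lambda=\ln(2rNM/\delta)$. Then $F=e^{-\sum_jL_j}$ satisfies $\operatorname{tail}_D(F)\le\delta$ with $D=O(\Lambda^5)$.*

We will split the coordinates into groups. On each group, every relevant $L_j$ will be a function of few coordinates, multiplied by the exponential of a small linear form. Random splitting of this kind is standard in the study of threshold functions (Meka and Zuckerman, 2013).

**Proof** Put $K=\lceil C\Lambda\rceil$ and $m=864K^2$. For a large enough absolute constant $C$,
$$r\sqrt M\,e^{-K/8}\le\frac{\delta^2}4,\qquad rm\,2^{-K}<1,\qquad 6\sqrt{rm}\,e^{-K/2}\le\frac\delta2.\tag{2}$$
Write $L_j(b)=c_j\prod_i(1+u_{ji}b_i)$, where $0\le c_j\le M$ and $|u_{ji}|\le1$.

*Step 1: removing negligible products.* For $|u|\le1$,
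$$\big(\mathbb E\sqrt{1+ub_i}\big)^2=\tfrac12\big(1+\sqrt{1-u^2}\big)\le e^{-u^2/4}.$$
Hence $\mathbb E\sqrt{L_j}\le\sqrt M\,e^{-K/8}$ whenever $\sum_iu_{ji}^2>K$. Remove all such products. The square of the change in $F$ is at most
$$\min\Big(1,\sum_{j\text{ removed}}L_j\Big)\le\sum_{j\text{ removed}}\sqrt{L_j}.$$
By (2), the change has norm at most $\delta/2$. It now suffices to reach accuracy $\delta/2$ when $\sum_iu_{ji}^2\le K$ for all $j$.

*Step 2: splitting the coordinates.* Let $\eta=1/(12K)$ and $y_{ji}=\min(1,u_{ji}^2/\eta^2)$, so that $\sum_iy_{ji}\le144K^3$. Assign each coordinate independently and uniformly to one of $m$ groups.

For a given $j$ and a given group, let $Y$ be the sum of the $y_{ji}$ over that group. It is a sum of independent variables in $[0,1]$, with mean at most $K/6$. Therefore
$$\Pr[Y\ge K]\le e^{-K}\,\mathbb Ee^Y\le e^{-K+(e-1)K/6}\le2^{-K}.$$
By (2), some partition has $Y<K$ for every $j$ and every group. Fix such a partition.

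Consider one group, and fix the other coordinates arbitrarily. For each $j$, fewer than $K$ coordinates of the group have $|u_{ji}|\ge\eta$. The others satisfy $\sum u_{ji}^2\le K\eta^2$. For these we use
$$1+ub_i=\sqrt{1-u^2}\;e^{b_i\operatorname{artanh}u},\qquad|\operatorname{artanh}u|\le2|u|.$$
The restricted products thus take the form
$$L_j=B_je^{f_j},\qquad f_j=\sum_i\theta_{ji}b_i,\qquad\sum_i\theta_{ji}^2\le\frac1{36K},$$
where $B_j\ge0$ depends on at most $K$ coordinates.

Let $A=\max_j|f_j|$. The even moments of $f_j$ are bounded by those of a Gaussian variable of the same variance, and $(2K-1)!!\le K^K$. So $\mathbb EA^{2K}\le r\,36^{-K}$, that is,
$$\|(2A)^K\|_2\le\sqrt r\,3^{-K}.\tag{3}$$
Steps 3 and 4 concern this restriction.

*Step 3: analytic expansion.* Put $B_j'=\min(B_j,K)$. At each point of the cube, define the entire function
$$G(z)=\exp\Big(-\sum_jB_j'e^{zf_j}\Big)=\sum_{k\ge0}G_kz^k.$$
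If all $B_j\le K$, then $F=G(1)$. If some $B_j>K$ and $A\le1/2$, both $F$ and $G(1)$ lie in $[0,e^{-K/2}]$. In all cases they lie in $[0,1]$. Hence
$$|F-G(1)|\le e^{-K/2}+(2A)^K.$$

When $|z|A\le1$, each $e^{zf_j}$ has positive real part, so $|G(z)|\le1$. Cauchy's estimate gives $|G_k|\le A^k$, regardless of the number of products. We deduce that
$$\Big|G(1)-\sum_{k<K}G_k\Big|\le3(2A)^K.$$
Indeed, the left side is at most $2A^K$ if $A\le1/2$. Otherwise it is at most $1+\sum_{k<K}A^k$, with $1\le(2A)^K$ and $A^k\le2^{-k}(2A)^K$. By (3),
$$\Big\|F-\sum_{k<K}G_k\Big\|_2\le e^{-K/2}+4\sqrt r\,3^{-K}.\tag{4}$$

*Step 4: degree of the expansion.* We have $\sum_{k<K}G_k=G(0)\,Q$, where $Q$ is the sum of the Taylor coefficients of order less than $K$ of
$$\exp\Big(-\sum_jB_j'(e^{zf_j}-1)\Big).$$
The coefficient of order $k$ is a linear combination of products of at most $k$ factors $B_j'$ and exactly $k$ factors $f_j$. Thus $Q$ has degree at most $K^2$.

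Since $|f_j|\le N$, the exponent above has modulus at most $1$ on the circle $|z|=1/(2rKN)$. Cauchy's estimate gives $\|Q\|_\infty\le e(2rKN)^K$.

By Lemma 6, there is a polynomial $H$ of degree $O(K^2\Lambda)$ such that
$$\|G(0)-H\|_2\le\frac{2^{-K}}{e(2rKN)^K}.$$
The polynomial $HQ$ has degree $O(\Lambda^3)$. By (4), it is within $6\sqrt r\,e^{-K/2}$ of the restriction of $F$.

This bound holds for every group and for all values of the other coordinates. Lemma 4 and (2) give $\operatorname{tail}_D(F)\le\delta/2$ with $D=O(m\Lambda^3)=O(\Lambda^5)$. ■

### 4.2. Several levels of variables

Consider now arbitrary independent variables $\omega_1,\dots,\omega_N$, partitioned into $\ell\le N$ *levels*. A function is a *levelwise product* if, for each level, fixing all variables outside that level always leaves a product function.

**Proposition 12** *Let $L_1,\dots,L_r$ be levelwise products with $\sum_j\mathbb EL_j\le M$, where $M\ge1$. For $0<\delta\le1/2$, the function $g=(1+\sum_jL_j)^{-1/2}$ satisfies $\operatorname{tail}_D(g)\le\delta$ with*
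$$D=O\big(\ell\,\ln^5(2rNM/\delta)\big).$$

**Proof** Let $\tau$ have density $e^{-\tau}/\sqrt{\pi\tau}$ on $(0,\infty)$. Then $\mathbb E\tau=1/2$ and $g=\mathbb E_\tau\exp(-\tau\sum_jL_j)$.

For a level $a$, draw $\tau$, fix the other levels at random, and apply the restriction of Lemma 5 to level $a$. This gives a random function $F_a=\exp(-\sum_jL_j')$ on a cube, where the $L_j'$ are product functions. Convexity and Lemmas 4 and 5 give
$$\operatorname{tail}_{2\ell D'}(g)^2\le2\sum_{a=1}^\ell\mathbb E\operatorname{tail}_{D'}(F_a)^2.$$

The average of $\sum_jL_j'$ over the cube has expectation at most $M/2$. It exceeds $2\ell M/\delta^2$ with probability at most $\delta^2/(4\ell)$, and in that case we bound the tail by $1$. Otherwise, Proposition 11 bounds the squared tail by $\delta^2/(4\ell)$, with $D'=O(\ln^5(2rNM/\delta))$. The right side is therefore at most $\delta^2$. ■

## 5. Mixtures of Markov Chains

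### 5.1. Coding a chain by independent variables

We generate a chain by successive midpoints, as in Lévy's construction of Brownian motion. This needs only logarithmically many levels, however slowly the chain mixes.

**Lemma 13** *Let $P$ be a first-order Markov chain on $\Gamma^n$, possibly inhomogeneous. There are independent variables $\omega_1,\dots,\omega_n$, in $\lceil\log_2(n+1)\rceil$ levels, and a string $x=x(\omega)$ of law $P$, such that:*

1. *every function $\varphi_1(x_1)\prod_{i\ge2}\varphi_i(x_{i-1},x_i)$ with nonnegative factors is a levelwise product of $\omega$;*
2. *if $\psi$ depends on at most $D$ of the $\omega_v$, then $\mathbb E[\psi\mid x]$ agrees, on the support of $P$, with a function of at most $3D$ letters.*

**Proof** Add constant letters at positions $0$ and $n+1$. Split the interval $(0,n+1)$ at an integer midpoint, and continue recursively. Each position $v$ is then the splitting point of an interval $(v^-,v^+)$. Its level is its depth in the recursion.

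Let $\omega_v$ be a table of independent letters $\omega_v(a,c)$, where $\omega_v(a,c)$ has the law of $x_v$ given $x_{v^-}=a$ and $x_{v^+}=c$. Use an arbitrary law if this condition has probability zero. Define recursively
$$x_v=\omega_v(x_{v^-},x_{v^+}).$$
By the Markov property, $x$ has law $P$.

Fix all tables outside one level. The letters at smaller depths are then fixed. Every other position lies in the interval $(v^-,v^+)$ of a unique $v$ of that level, and its letter is a function of $\omega_v$. These intervals are separated by fixed letters. So each factor $\varphi_i$ depends on at most one free table, which proves the first claim.

For a string $x$, the event $\{x(\omega)=x\}$ is the intersection of the events $\{\omega_v(x_{v^-},x_{v^+})=x_v\}$. Given this event, the tables remain independent, and the law of $\omega_v$ depends only on $x_{v^-},x_v,x_{v^+}$. This proves the second claim. ■

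### 5.2. Construction of the automaton

**Proof** [of Theorem 8] Let $\Lambda=\ln(r|\Sigma|(\bar n+2)/\epsilon)$ and $n=\lceil4(\bar n+1)/\epsilon^2\rceil$. Strings of length at least $n$ have total probability at most $\epsilon^2/4$.

Pad each string with a new letter $\#$ and keep its first $n$ symbols. With $\Gamma=\Sigma\cup\{\#\}$, this gives a mixture $p'=\sum_kw_kP_k$ of chains of order $h$ on $\Gamma^n$. We may assume that all $w_k>0$. Then
$$\sqrt{p'}=\sum_k\sqrt{w_kP_k}\;g_k,\qquad g_k=\Big(1+\sum_{j\ne k}\frac{w_jP_j}{w_kP_k}\Big)^{-1/2},\tag{5}$$
where $g_k$ is needed only on the support of $P_k$. Replacing $g_k$ by a function $Q_k$ changes term $k$ by $\sqrt{w_k}\,\|g_k-Q_k\|_{L^2(P_k)}$ in norm.

Put $\delta=\epsilon/(2r)$. If $w_k<\delta^2$, take $Q_k=0$, at a cost of at most $\delta$.

Otherwise, group the letters into consecutive blocks of length $h$, the last one possibly shorter. All the $P_j$ become first-order chains. Apply Lemma 13 to $P_k$. On its support, each ratio $P_j/P_k$ is a product of ratios of transition probabilities, hence a levelwise product. Its mean under $P_k$ is at most $1$.

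Proposition 12, with $M=\delta^{-2}$, now gives a function of $\omega$ of degree $D=O(\Lambda^6)$ within $\delta$ of $g_k(x(\omega))$. Let $Q_k$ be its conditional expectation given $x$. Conditional expectation is a contraction, so $\|g_k-Q_k\|_{L^2(P_k)}\le\delta$. By Lemma 13, $Q_k$ is a sum of functions of at most $3Dh$ letters.

The series $f'=\sum_k\sqrt{w_kP_k}\,Q_k$ is thus within $\epsilon/2$ of $\sqrt{p'}$. Each $Q_k$ is a linear combination of at most $(n|\Gamma|+1)^{3Dh}$ indicators, each prescribing the letters at some positions. The product of such an indicator with $\sqrt{P_k}$ has a layered WA of width $|\Gamma|^h$. This automaton stores the last $h$ letters, uses the square roots of the transition probabilities as weights, and gives weight zero to the forbidden letters. Hence $f'$ has a layered WA of width
$$r\,|\Gamma|^h\,(n|\Gamma|+1)^{3Dh}=\exp(O(h\Lambda^7)).$$

Finally, set $f(w)=f'(w\#^{n-|w|})$ for $|w|<n$, and $f(w)=0$ otherwise. The same states compute $f$: the terminal weight of a state in layer $i<n$ becomes its weight on the suffix $\#^{n-i}$, and layer $n$ is deleted. The omitted strings add at most $\epsilon/2$ to the error, so $\|f-\sqrt p\|\le\epsilon$. ■

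### 5.3. Reducible HMMs

The theorem extends to HMMs whose components forget their past, whatever the sizes of these components.

**Corollary 14** *Let $p$ be the law of the first $n$ letters of an HMM whose transition matrix $M$ is block diagonal with $r$ blocks. Suppose that, for some $0<\alpha\le1$, one has $M(a,c)\ge\alpha M(a',c)$ whenever $a,a',c$ lie in the same block. Then, for $0<\epsilon\le1/2$,*
$$\ln d_\epsilon(p)=O\Big(\alpha^{-2}\ln^8\frac{r|\Sigma|(n+2)}\epsilon\Big).$$

**Proof** We use the classical forgetting argument (Cappé et al., 2005) within each block. For $i>h$, condition on $x_1,\dots,x_{i-1}$ and on the hidden state at time $i-h$. The next $h$ hidden transitions have kernels
$$\frac{M(a,c)\beta_t(c)}{\sum_{c'}M(a,c')\beta_t(c')},\qquad i-h<t\le i,$$
where $\beta_t(c)$ is the probability of $x_t\dots x_{i-1}$ given state $c$ at time $t$. Each row of such a kernel dominates $\alpha^2$ times any other row. The kernel therefore contracts total variation by a factor $1-\alpha^2$.

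These kernels depend only on the last $h$ letters. So the law of $x_i$ given the whole past is within $(1-\alpha^2)^h$ of its law given those letters. Take $h=\lceil\alpha^{-2}\ln(8n/\epsilon^2)\rceil$. Coupling letter by letter gives a mixture $\tilde p$ of $r$ chains of order $h$ with $\mathrm{TV}(p,\tilde p)\le\epsilon^2/8$. Then $\|\sqrt p-\sqrt{\tilde p}\|\le\epsilon/2$, and we apply Theorem 8 to $\tilde p$ with accuracy $\epsilon/2$. ■

## 6. General Probabilistic Automata

If $p$ is computed by a PA with $r$ states, each matrix $(p(uv))_{u,v}$ is a sum of $r$ nonnegative matrices of rank at most one. We study two worst-case quantities, both defined over all finite sets $X$ and $Y$.

- Let $\rho(r,\epsilon)$ be the least $R\ge1$ with the following property. For every such sum $P$ on $X\times Y$ with total mass at most $1$, the entrywise root $\sqrt P$ is within Frobenius distance $\epsilon$ of a matrix of rank at most $R$.
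- Let $\kappa(m,\delta)$ be the least $R\ge1$ with the following property. For all distributions $\mu$ on $X$ and $\nu$ on $Y$, the indicator of every union of at most $m$ rectangles $A_k\times B_k$ is within $\delta$, in $L^2(\mu\otimes\nu)$, of a matrix of rank at most $R$.

### 6.1. Unions of rectangles

The next proposition is a matrix form of the argument by which Diakonikolas et al. (2025) learn disjunctions. Its pruning step goes back to the disjointness protocol of Babai et al. (1986). Bottesch et al. (2015) study the quantum version of that problem and obtain the exponent $1/4$ at constant error. Here we need inverse polynomial error.

**Proposition 15** *For $0<\delta\le1/2$, one has $\ln\kappa(m,\delta)=O(m^{1/3}\ln(m+1)\ln(1/\delta))$.*

**Proof** Let $t(x,y)$ count the rectangles containing $(x,y)$, and let $s=\lceil m^{1/3}\rceil+1$. For each column $y$, start from $X'=X$. Call $k$ *heavy* if $\mu(A_k\cap X')>\mu(X')/s$. Repeat the following while $\mu(X')>\delta^2/2$.

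- If $y\in B_k$ for some heavy $k$, record the least such $k$ and remove $A_k\cap X'$ from $X'$.
- Otherwise, record $0$ and remove the rows of $X'$ lying in at most $2m/s$ of the sets $A_k$ with $k$ not heavy. By Markov's inequality, these rows carry at least half of $\mu(X')$.

Each step multiplies $\mu(X')$ by at most $1-1/s$, so there are at most $J=\lceil s\ln(2/\delta^2)\rceil$ steps. The record determines all the removed sets. Group the columns by their records. This partitions the matrix into at most $J(m+1)^J$ blocks and a remainder of measure at most $\delta^2/2$.

On a block of the first kind, the indicator equals $1$. On a block of the second kind, $t\le2m/s$ at every entry. A rescaled Chebyshev polynomial gives a polynomial $Q$ of degree $O(\sqrt{m/s}\,\ln(1/\delta))$ with $Q(0)=0$ and $|1-Q|\le\delta/2$ on $[1,1+2m/s]$. The entrywise image $Q(t)$ has rank at most $(m+1)^{\deg Q}$.

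Use $1$ on blocks of the first kind, $Q(t)$ on blocks of the second kind, and $0$ on the remainder. The error is at most $\delta$, and the rank is at most $J(m+1)^{J+\deg Q}$. ■

### 6.2. Square roots and rectangles

**Proposition 16** *Let $0<\epsilon\le1/2$ and $\gamma=\epsilon/(5r)$. Then*
$$\rho(r,\epsilon)\le\lceil\gamma^{-4}\rceil\;\kappa\big(\lceil(r+1)\log_2(1+\gamma^{-2})\rceil,\ \gamma^2\big).$$
*Conversely, for $m\ge1$ and $0<\delta\le1/2$,*
$$\kappa(m,\delta)\le1+2\rho\Big(m+1,\ \frac{\delta^2}{4\sqrt{m+1}}\Big).$$

**Proof** Write $P(x,y)=\sum_kw_k\alpha_k(x)\beta_k(y)$, where $\alpha_k,\beta_k$ are distributions, $w_k\ge0$ and $\sum_kw_k\le1$. Let $\mu$ and $\nu$ be the averages of the $\alpha_k$ and of the $\beta_k$, and discard the points where they vanish. Put
$$a_k=\frac{\alpha_k}{r\mu},\qquad b_k=\frac{w_k\beta_k}{r\nu},\qquad t(x,y)=\sum_ka_k(x)b_k(y).$$
These functions take values in $[0,1]$, and $\sqrt P=r\sqrt{\mu\otimes\nu}\,\sqrt t$. It suffices to approximate $\sqrt t$ within $5\gamma$ in $L^2(\mu\otimes\nu)$.

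Restricting the integral (1) to $[\gamma^2,\gamma^{-2}]$ changes it by at most $2\gamma$. On this interval, the measure $s^{-3/2}ds/(2\sqrt\pi)$ has mass $W\le1/\gamma$. Draw $s$ from the normalized measure, then draw $r$ independent Poisson processes of intensity $s$ on $[0,1]^2$.

To a point $(u,v)$ of process $k$, associate the rectangle $\{a_k\ge u\}\times\{b_k\ge v\}$. Let $U$ be the indicator of the union of these rectangles. Then $\mathbb E[U\mid s]=1-e^{-st}$, so $|W\,\mathbb EU-\sqrt t|\le2\gamma$ at every entry.

Only the coordinatewise minimal points of each process are needed to form the union. Let $Z$ be their total number. Among $j$ independent uniform points, the minimal ones correspond to the records of a random permutation. Their number is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/j$. Since $\prod_{i\le j}(1+1/i)=j+1$, we get $\mathbb E[2^Z\mid s]=(1+s)^r$.

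Hence $Z$ exceeds $(r+1)\log_2(1+\gamma^{-2})$ with probability at most $\gamma^2$. Replace $U$ by $0$ in that event. This changes $W\,\mathbb EU$ by at most $\gamma$.

By a variance computation, some average of $\lceil\gamma^{-4}\rceil$ realizations of $WU$ is within $\gamma$ of $W\,\mathbb EU$. Approximating each realization of $U$ within $\gamma^2$ adds an error of at most $\gamma$. The total error is at most $5\gamma$, which proves the first inequality.

For the converse, let $t$ count the rectangles containing an entry. The matrix
$$1-\frac{\sqrt{t+\delta^2}-\sqrt t}{\delta}$$
is entrywise within $\delta/2$ of $\mathbf 1[t\ge1]$. Apply the definition of $\rho$ to $(\mu\otimes\nu)\,t/(m+1)$ and to $(\mu\otimes\nu)(t+\delta^2)/(m+1)$. This approximates both roots within $\delta^2/4$ in $L^2(\mu\otimes\nu)$, so the total error is at most $\delta$. ■

**Proof** [of Theorem 9] Propositions 15 and 16 give
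$$\ln\rho(r,\epsilon)=O\big(r^{1/3}\ln^{7/3}(2r/\epsilon)\big).$$
Let $n=\lceil4(\bar n+1)/\epsilon^2\rceil$ and $R=\rho(r,\epsilon/(2n))$. For each length less than $n$, apply Lemma 3 to the restriction of $\sqrt p$ to that length, with error $\epsilon/(2n)$ at each cut.

The sum of these layered automata has at most $n^2R$ states. Its squared error on strings of length less than $n$ is at most $\epsilon^2/4$. The other strings contribute at most $\epsilon^2/4$, by Markov's inequality. ■

## 7. Lower Bounds

We show that the root of a simple mixture correlates with a large Hadamard matrix. Correlation with parities plays the same role in the lower bound of Feldman (2009) for learning conjunctions.

Fix $b\ge7$. Write a string of length $2b^2$ as $u_1\dots u_b\,v_1\dots v_b$, with $u_i,v_i\in\{0,1\}^b$. Let $t$ be the number of indices $i$ for which $\langle u_i,v_i\rangle$ is odd, and let $p_b$ be the distribution proportional to $t$.

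This distribution is a mixture of at most $b4^b$ product distributions. To generate it, choose uniformly an index $i$ and a pair $(u_i,v_i)$ with odd inner product, then draw all other bits uniformly. We regard functions of the string as matrices indexed by its two halves.

**Lemma 17** *Every matrix $A$ of rank at most $R_b=2^{b(b-6)-2}$ satisfies*
$$\langle A,\sqrt{p_b}\rangle^2\le\big(1-\tfrac14\,64^{-b}\big)\|A\|^2.$$

**Proof** The matrix $H=2^{-b^2}(-1)^t$ is a normalized Hadamard matrix. It has Frobenius norm $1$ and operator norm $2^{-b^2/2}$.

Under the uniform law, $t$ is binomial with parameters $b$ and $q=(1-2^{-b})/2\in[3/8,1/2]$. Hence, for $s>0$,
$$\mathbb E\big[(-1)^t(1-e^{-st})\big]=(1-2q)^b-\big(1-2q+q(1-e^{-s})\big)^b\le-\big(q(1-e^{-s})\big)^b.$$
This is always negative, and it is at most $-4^{-b}$ for $s\ge\ln4$. By (1) and $\mathbb Et\le b/2$,
$$|\langle H,\sqrt{p_b}\rangle|=\frac{|\mathbb E[(-1)^t\sqrt t]|}{\sqrt{\mathbb Et}}\ge\frac{4^{-b}}{\sqrt{\pi\ln4}\,\sqrt{b/2}}\ge8^{-b}.$$

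Let $A'$ be the orthogonal projection of $\sqrt{p_b}$ on the span of $A$. It has norm at most $1$ and rank at most $R_b$, so
$$|\langle H,A'\rangle|\le\sqrt{R_b}\;2^{-b^2/2}=\tfrac12\,8^{-b}.$$
Thus $\|\sqrt{p_b}-A'\|\ge\frac128^{-b}$, which is the claimed inequality. ■

**Proof** [of Theorem 10] Take $r=2^{9b}$ with $b$ large, so that $R_b=r^{\Omega(\ln r)}$. By Lemma 17, every series computed with at most $R_b$ states is at distance at least $\frac128^{-b}>1/r$ from $\sqrt{p_b}$. This proves the first claim.

For the second, let $p$ be the law of the concatenation of $J=8b\,64^b$ independent blocks of law $p_b$. A PA generates it by storing the position and the current mixture component. It has at most $2b^2J\cdot b4^b+1$ states, which is at most $r$ for large $b$. The length $2b^2J$ is also at most $r$.

Let $f$ be computed with at most $R_b$ states, and let $f_0$ be its restriction to strings of this length. Define $f_i$ by contracting the first remaining block with $\sqrt{p_b}$:
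$$f_i(y)=\sum_{x\in\{0,1\}^{2b^2}}\sqrt{p_b(x)}\,f_{i-1}(xy).$$
The matrix of $f_i$ at every remaining cut has rank at most $R_b$, because contraction only takes linear combinations of rows. For each fixed $y$, Lemma 17 therefore applies to $x\mapsto f_{i-1}(xy)$. Summing over $y$ gives
$$\|f_i\|^2\le\big(1-\tfrac14\,64^{-b}\big)\|f_{i-1}\|^2.$$
After $J$ steps, we obtain $|\langle f,\sqrt p\rangle|\le e^{-b}\|f\|$. The bound in total variation follows from Lemma 2. ■

## 8. Conclusion and Further Work

For mixtures of Markov chains of bounded order, the worst-case number of states needed to approximate $\sqrt p$ is quasi-polynomial. The upper bound rules out, at inverse polynomial error, the exponential separations known for exact representation of these mixtures. The lower bound shows that an estimator aimed at $\sqrt p$ cannot always work in polynomial dimension. These are results on representation, and they do not give a sample complexity bound.

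For arbitrary PAs, with polynomial mean length and inverse polynomial error, the worst case lies between $\exp(\Omega(\ln^2r))$ and $\exp(O(r^{1/3}\ln^{7/3}r))$. We have not closed this gap. Over arbitrary alphabets, every probability matrix of the kind considered in Section 6 comes from a PA with $r+2$ states on strings of length two. Proposition 16 and Lemma 3 then show that a quasi-polynomial bound for all PAs, independent of the alphabet, is equivalent to a quasi-polynomial bound on $\kappa$. Such a bound would imply Arthur–Merlin communication lower bounds for all sign matrices of small spectral norm. Even for the inner product matrix, lower bounds of this kind are recent; see the account in Wunderlich (2026).

Finally, Theorem 10 does not exclude a small QWA close to $p$ whose underlying series changes sign. It would be useful to know how much signs can save at small total variation distance, and whether likelihood maximization can find them.
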